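# A dichotomy for approximate minimization of fuzzy interpretations with relaxed thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $\gamma$-reduction of a finite fuzzy interpretation preserves its fuzzy concept assertions up to degree $\gamma$. Under the Gödel semantics, a smallest $\gamma$-reduction can be computed in nearly linear time. We study this problem under an arbitrary continuous t-norm, for the fuzzy description logic characterized by fuzzy bisimulations (implications have a constant on one side, and there are no inverse roles or nominals). The algorithm may fall back to a lower threshold $\gamma'$, while the size of its output is compared with that of a smallest $\gamma$-reduction.

For fixed $0<\gamma'\le\gamma\le1$, we prove a dichotomy. If $[\gamma',\gamma]$ contains an idempotent of the t-norm, then a $\gamma'$-reduction no larger than any $\gamma$-reduction can be constructed from the greatest fuzzy auto-bisimulation with polynomially many operations on truth values. Otherwise, it is NP-hard to come within a factor $n^c$ of that size, where $n$ is the size of the domain and $c>0$ depends on the t-norm and the thresholds. Under the product and Łukasiewicz semantics, we also show that it is NP-hard to reach any fixed positive threshold within any constant factor in size, even against reductions of degree $1-n^{-c}$, for a suitable $c>0$.

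## 1. Introduction

Replacing a structure by a smallest one with the same observable properties is a basic task in automata theory, verification and knowledge representation. In fuzzy description logics (FDLs), the structures are fuzzy interpretations, such as weighted social networks. The observable properties are the degrees to which named individuals satisfy concepts. As these degrees are rarely known exactly, it is natural to preserve them only up to a threshold $\gamma$. We call a finite interpretation that does so a *$\gamma$-reduction* of the given interpretation $\mathcal I$, and write $\mathrm{opt}_\gamma(\mathcal I)$ for the least size of its domain.

Nguyen [15] showed that, under the Gödel semantics, a smallest $\gamma$-reduction can be computed in nearly linear time for every $\gamma$. He left the product and Łukasiewicz semantics open. He later settled the exact case $\gamma=1$ for these two semantics, assuming that the greatest fuzzy auto-bisimulation is given [16]. The present work treats all positive thresholds and all continuous t-norms.

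### 1.1. Motivating example

Let $\mathcal I$ consist of a path $x_0\to x_1\to\dots\to x_m$ with a loop at $x_m$, where all edges are instances of a role $r$ with degree 1. Let $a^{\mathcal I}=x_0$ and $A^{\mathcal I}(x_i)=i/m$. Under the Łukasiewicz semantics, $x_i$ and $x_j$ are bisimilar to degree $1-|i-j|/m$.

The method of [15] redirects an edge whenever an individual kept earlier is similar enough to its target. For $\gamma=1-1/m$, it would let $x_0$ represent $x_1$ and return a single loop. This changes the value of $\exists r.\cdots\exists r.A$ (with $m$ quantifiers) at $a$ from 1 to 0. A small error has been repeated until nothing is preserved.

One might hope that a better algorithm keeps such accumulation under control, at the price of a somewhat lower threshold. In metric clustering, for instance, doubling the radius turns an NP-hard problem into one with a greedy solution [9]. In practice, a small reduction of degree $0.9$ may be a good substitute for one of degree $0.99$. NP-hardness at a single threshold would therefore leave the main question open: *if $\mathcal I$ has a small and very accurate reduction, can we find a fairly small and fairly accurate one?*

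### 1.2. Our contributions

We work in the FDL characterized by fuzzy bisimulations, without inverse roles and nominals (Section 2.2). Fix a continuous t-norm $\otimes$ and thresholds $0<\gamma'\le\gamma\le1$, and let $n=|\Delta^{\mathcal I}|$.

1. If $[\gamma',\gamma]$ contains an idempotent, then a $\gamma'$-reduction with at most $\mathrm{opt}_\gamma(\mathcal I)$ individuals can be constructed from the greatest fuzzy auto-bisimulation. For a fixed signature, this takes $O(n^3)$ operations on truth values (Theorem 3.3).
2. If $[\gamma',\gamma]$ contains no idempotent, then there is $c>0$ such that it is NP-hard to distinguish $\mathrm{opt}_\gamma(\mathcal I)\le k$ from $\mathrm{opt}_{\gamma'}(\mathcal I)>n^ck$ (Theorem 5.2). This is our main result. It applies, for example, to the product and Łukasiewicz semantics with $\gamma=0.99$ and $\gamma'=0.01$.
3. Under these two semantics, for every $\alpha\ge1$ and $\gamma'\in(0,1)$, there is $c>0$ such that it is NP-hard to distinguish $\mathrm{opt}_{1-n^{-c}}(\mathcal I)\le k$ from $\mathrm{opt}_{\gamma'}(\mathcal I)>\alpha k$ (Theorem 5.3).
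4. If in item 2 also $\gamma'>\gamma\otimes\gamma$, as happens when $\gamma'=\gamma$, then for every $\delta>0$ even the factor $n^{1-\delta}$ is unattainable unless $\mathrm P=\mathrm{NP}$ (Theorem 5.4).

Thus, under the product and Łukasiewicz semantics, a polynomial-time algorithm that loses only a constant factor in size or in error must lose a polynomial factor in the other, unless $\mathrm P=\mathrm{NP}$. The lower bounds need just three role names and one individual name. They allow the reduction to be any finite fuzzy interpretation, and they hold even if the greatest fuzzy auto-bisimulation is supplied.

The obstacle to items 2 and 3 is transitivity. A reduction from graph colouring produces two conflicting individuals that are both close to a third. They are then fairly close to each other, and the conflict disappears when the threshold is lowered. We give two constructions in which errors stay bounded if an NP-hard instance has a solution, but accumulate in *every* small reduction otherwise.

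### 1.3. Structure of the work

Section 2 contains preliminaries, and Section 3 treats idempotent thresholds. Section 4 presents the two constructions as results about Moore machines. Section 5 transfers them to fuzzy interpretations. Related work and conclusions follow in Sections 6 and 7.

## 2. Preliminaries

We write $[m]=\{1,\dots,m\}$. The *density* of a subset of a finite set is the fraction of elements that it contains.

### 2.1. Continuous t-norms

Let $\otimes$ be a continuous t-norm, with residuum $(a\Rightarrow b)=\max\{z\mid a\otimes z\le b\}$ and biresiduum $(a\Leftrightarrow b)=\min\{a\Rightarrow b,\,b\Rightarrow a\}$. A value $e$ is *idempotent* if $e\otimes e=e$. All values are idempotent for the Gödel t-norm, and only 0 and 1 are for the product and Łukasiewicz t-norms. We use the standard structure theory [11].

The idempotents form a closed set, and $e\otimes a=\min\{e,a\}$ for every idempotent $e$. Let $\bar a$ be the least idempotent that is at least $a$. Then
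$$a\le a\otimes z\quad\text{implies}\quad \bar a\le z.\tag{1}$$
Indeed, $a$ is then below every $\otimes$-power of $z$, and these powers decrease to an idempotent.

A *component* is a maximal open interval $(p,q)$ without idempotents. It has a continuous, strictly decreasing *generator* $g:[p,q]\to[0,\infty]$ with $g(q)=0$ such that, for $G=g(p)$,
$$g(a\otimes b)=\min\{G,\ g(a)+g(b)\}.\tag{2}$$
We set $g=G$ below $p$ and $g=0$ above $q$. Then (2) holds on all of $[0,1]$. For the product and Łukasiewicz t-norms, $g(a)=-\ln a$ and $g(a)=1-a$, respectively.

### 2.2. Fuzzy description logics and fuzzy bisimulations

A signature consists of finite sets of concept names $A$, role names $r$ and individual names $a$, the last being non-empty. Concepts are given by
$$C::=d\mid A\mid C\sqcap C\mid d\to C\mid C\to d\mid\exists r.C\qquad(d\in[0,1]).$$
A *fuzzy interpretation* $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$, elements $a^{\mathcal I}$, fuzzy sets $A^{\mathcal I}$ and fuzzy relations $r^{\mathcal I}$. Constants denote themselves, $\sqcap$ and $\to$ are interpreted by $\min$ and $\Rightarrow$, and $(\exists r.C)^{\mathcal I}(x)=\sup_y r^{\mathcal I}(x,y)\otimes C^{\mathcal I}(y)$. All interpretations in this work are finite.

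A fuzzy relation $Z$ between $\Delta^{\mathcal I}$ and $\Delta^{\mathcal I'}$ is a *fuzzy bisimulation* if, for all $x,x',A,r$,
$$Z(x,x')\le\big(A^{\mathcal I}(x)\Leftrightarrow A^{\mathcal I'}(x')\big),\tag{3}$$
$$\forall y\,\exists y'\quad Z(x,x')\otimes r^{\mathcal I}(x,y)\le r^{\mathcal I'}(x',y')\otimes Z(y,y'),\tag{4}$$
$$\forall y'\,\exists y\quad Z(x,x')\otimes r^{\mathcal I'}(x',y')\le r^{\mathcal I}(x,y)\otimes Z(y,y').\tag{5}$$

**Theorem 2.1** ([14, Theorems 4.1 and 5.2], [16, Theorems 2.8 and 2.9]). *The greatest fuzzy bisimulation between $\mathcal I$ and $\mathcal I'$ exists and equals*
$$Z_{\mathcal I,\mathcal I'}(x,x')=\inf_C\big(C^{\mathcal I}(x)\Leftrightarrow C^{\mathcal I'}(x')\big).$$
*The infimum is unchanged if concepts may also use $\sqcup$, $\forall$, and union, composition and iteration of roles.*

Our results therefore also hold with these constructors. As in [16], unrestricted implication and tests may be added under the Gödel semantics, but in general they are not invariant under fuzzy bisimulations.

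The relation $E=Z_{\mathcal I,\mathcal I}$ is the *greatest fuzzy auto-bisimulation* of $\mathcal I$. It is reflexive and symmetric. By transitivity of the biresiduum,
$$Z_{\mathcal I,\mathcal I'}(x,x')\otimes Z_{\mathcal I,\mathcal I'}(y,x')\le E(x,y).\tag{6}$$
In particular, $E$ is transitive.

Formally, $\mathcal I'$ is a *$\gamma$-reduction* of $\mathcal I$ if $\gamma\le(C^{\mathcal I}(a^{\mathcal I})\Leftrightarrow C^{\mathcal I'}(a^{\mathcal I'}))$ for all $C$ and $a$. Equivalently, some fuzzy bisimulation $Z$ satisfies $Z(a^{\mathcal I},a^{\mathcal I'})\ge\gamma$ for all $a$.

### 2.3. Label cover and extractors

A *label cover instance* is a biregular bipartite graph with sides $U,W$ and positive degrees, together with a map $\pi_{uw}:[R]\to[R]$ for each edge. A labelling $\lambda:U\cup W\to[R]$ satisfies the edge $uw$ if $\pi_{uw}(\lambda(u))=\lambda(w)$. The instance is *satisfiable* if some labelling satisfies all edges. For every $\xi>0$, there is $R\ge2$ such that it is NP-hard to distinguish satisfiable instances from those in which no labelling satisfies a $\xi$-fraction of the edges [1, 19, 8]. We denote the size of the instance by $N$ and may assume that it exceeds any given constant.

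A *$K$-star* is a tuple $(w,u_1,\dots,u_K)$ in which the $u_i$ are neighbours of $w\in W$, with repetitions allowed. Lists $L_u\subseteq[R]$, for $u\in U$, *weakly satisfy* the star if $\pi_{u_iw}(L_{u_i})\cap\pi_{u_jw}(L_{u_j})\ne\emptyset$ for some $i\ne j$. An instance is *$(K,h,\theta)$-unsatisfiable* if lists of size at most $h$ always weakly satisfy less than a $\theta$-fraction of the $K$-stars. The next lemma is standard (cf. [8]).

**Lemma 2.2.** *For all $K\ge2$, $h\ge1$ and $\theta>0$, there is $R\ge2$ such that it is NP-hard to distinguish satisfiable instances from $(K,h,\theta)$-unsatisfiable ones.*

*Proof.* Suppose that lists of size at most $h$ weakly satisfy a $\theta$-fraction of the stars. Then one pair of positions does so for a $\theta/K^2$-fraction. Label each $u$ randomly from its list. Label each $w$ by projecting a random label from the list of a random neighbour. Use arbitrary labels where lists are empty. The expected fraction of satisfied edges is at least $\theta/(Kh)^2$, and we take this number as $\xi$. ∎

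**Theorem 2.3** (Zuckerman [20]). *For every $\delta\in(0,1)$, there is a constant $C_\delta$ with the following property. For all large $m$, there is a map $\mathrm{Ext}:\{0,1\}^m\times[D]\to\{0,1\}^{m'}$, computable in time polynomial in $m$, with $D\le C_\delta m$ and $m'\ge\delta m/2$. If its first argument is uniform on any set of at least $2^{\delta m}$ strings, and its second argument is uniform and independent, then its value is within statistical distance $1/8$ of uniform.*

## 3. Minimizing at idempotent thresholds

This section gives the easier half of the dichotomy. The algorithm combines the selection of representatives by decreasing levels from [15] with the removal of dominated successors, as in simulation-based minimization [5].

For an individual $x$, a role name $r$ and an idempotent $t$, put $\rho(y)=t\otimes r^{\mathcal I}(x,y)$. Define a preorder by $y\preceq z$ iff $\rho(y)\le\rho(z)\otimes E(z,y)$. Let $\mathrm{Max}(x,r,t)$ consist of those $y$ with $\rho(y)>0$ for which $y\preceq z$ implies $z\preceq y$.

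**Algorithm 1.**

*Input:* $\mathcal I$, its greatest fuzzy auto-bisimulation $E$, and an idempotent $e>0$.

*Output:* a smallest $e$-reduction $\mathcal I'$ of $\mathcal I$.

1. Start with an empty domain $\Delta^{\mathcal I'}$ and an empty queue. Role degrees in $\mathcal I'$ are 0 by default.
2. For each individual name $a$, set $a^{\mathcal I'}:=\mathrm{rep}(a^{\mathcal I},e)$.
3. While the queue is non-empty, extract a tuple $\langle x,r,y,\rho\rangle$ with the largest $\rho$. Set $y':=\mathrm{rep}(y,\bar\rho)$ and $r^{\mathcal I'}(x,y'):=\max\{r^{\mathcal I'}(x,y'),\rho\}$.

The procedure $\mathrm{rep}(y,t)$ returns some $y'\in\Delta^{\mathcal I'}$ with $E(y,y')\ge t$ if there is one. Otherwise, it does the following and returns $y$:

- it adds $y$ to $\Delta^{\mathcal I'}$, with *level* $\ell(y):=t$ and $A^{\mathcal I'}(y):=A^{\mathcal I}(y)$ for all $A$;
- it enqueues $\langle y,r,z,t\otimes r^{\mathcal I}(y,z)\rangle$ for all $r$ and all $z\in\mathrm{Max}(y,r,t)$.

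The second arguments of successive calls of $\mathrm{rep}$ never increase. Hence $y'=\mathrm{rep}(y,t)$ satisfies both $E(y,y')\ge t$ and $\ell(y')\ge t$. For the same reason,
$$E(x,y)<\min\{\ell(x),\ell(y)\}\quad\text{for distinct }x,y\in\Delta^{\mathcal I'}.\tag{7}$$

**Lemma 3.1.** *The interpretation $\mathcal I'$ is an $e$-reduction of $\mathcal I$.*

*Proof.* Put $Z(v,x)=E(v,x)\otimes\ell(x)$. Condition (3) is inherited from $E$. For every call $\mathrm{rep}(z,t)$, idempotence of $t$ and transitivity of $E$ give
$$E(v,z)\otimes t\le Z(v,\mathrm{rep}(z,t)).\tag{8}$$
In particular, $Z(a^{\mathcal I},a^{\mathcal I'})\ge e$.

Fix $v,x,r$, and define $\rho$ using $x$, $r$ and $\ell(x)$. For (4), let $v_1\in\Delta^{\mathcal I}$. Condition (4) for $E$, multiplied by $\ell(x)$, gives $z$ with
$$Z(v,x)\otimes r^{\mathcal I}(v,v_1)\le\rho(z)\otimes E(v_1,z).$$
We may assume that the right side is positive. It does not decrease when $z$ moves up in $\preceq$, so we may take $z\in\mathrm{Max}(x,r,\ell(x))$. Let $t=\overline{\rho(z)}$, and let $z'$ be the representative chosen when the tuple for $z$ is extracted. Since $\rho(z)=\rho(z)\otimes t$, (8) bounds the right side by $r^{\mathcal I'}(x,z')\otimes Z(v_1,z')$.

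For (5), every nonzero $r^{\mathcal I'}(x,z')$ equals $\rho(z)$ for such $z$ and $t$. By (5) for $E$ and by (8), some $v_1$ satisfies
$$Z(v,x)\otimes\rho(z)\le E(v,x)\otimes r^{\mathcal I}(x,z)\otimes t\le r^{\mathcal I}(v,v_1)\otimes Z(v_1,z').\qquad∎$$

**Lemma 3.2.** *Every $e$-reduction $\mathcal I''$ of $\mathcal I$ has at least $|\Delta^{\mathcal I'}|$ individuals.*

*Proof.* Let $Z=Z_{\mathcal I,\mathcal I''}$. Following the order of insertion, we find for each $x\in\Delta^{\mathcal I'}$ an element $\tilde x$ with $Z(x,\tilde x)\ge\ell(x)$. This is immediate for individuals added in step 2.

Suppose that $y$ is added because of $\langle x,r,y,\rho(y)\rangle$. Apply (4) and then (5) at $(x,\tilde x)$, and multiply both by $\ell(x)$. We obtain $\tilde y$ and $z$ with
$$\rho(y)\le\ell(x)\otimes r^{\mathcal I''}(\tilde x,\tilde y)\otimes Z(y,\tilde y)\le\rho(z)\otimes Z(z,\tilde y)\otimes Z(y,\tilde y).$$
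By (6), $y\preceq z$. Hence $z\preceq y$, and so $\rho(z)\le\rho(y)$. Thus $\rho(y)\le\rho(y)\otimes Z(y,\tilde y)$, and (1) gives $Z(y,\tilde y)\ge\ell(y)$.

By (6) and (7), the map $x\mapsto\tilde x$ is injective. ∎

Each set $\mathrm{Max}(x,r,t)$ takes $O(n^2)$ operations to compute, and each search for a representative takes $O(n)$. Since $\mathrm{opt}_e\le\mathrm{opt}_\gamma$ for $e\le\gamma$, the two lemmas yield the following.

**Theorem 3.3.** *Let $0<\gamma'\le e\le\gamma\le1$, where $e$ is idempotent. Given $\mathcal I$, $E$ and $e$, Algorithm 1 returns a $\gamma'$-reduction with at most $\mathrm{opt}_\gamma(\mathcal I)$ individuals. For a fixed signature, it uses $O(n^3)$ comparisons and evaluations of $\otimes$ and $a\mapsto\bar a$.*

## 4. Approximating Moore machines

A *$\beta$-machine* $M$ is a complete deterministic finite automaton whose states carry outputs in $\{0,\dots,\beta\}$. Let $f_M(u)$ be the output reached on a word $u$. We compare two quantities:

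- $\mathrm{app}(M)$ is the least number of states of a $\beta$-machine $M'$ with $|f_M(u)-f_{M'}(u)|\le1$ for all $u$;
- $\mathrm{sep}(M)$ is the least number of states of a *separator*, that is, a complete deterministic automaton in which words $u,v$ with $f_M(u)=0$ and $f_M(v)=\beta$ never reach the same state.

Any machine that approximates $f_M$ with error below $\beta/2$ is a separator.

### 4.1. A constant gap in error and a polynomial gap in size

Fix an integer $\beta\ge1$. Our machine will read a constant number of vectors, and a small machine has to forget part of each. Each way of forgetting makes a claim about a solution of a label cover instance. Errors whose claims are consistent together count as one unit, whereas inconsistent errors add up.

Let $\delta=1/(8\beta)$. Choose an integer $\mu\ge4$ with $C_\delta H_2(1/\mu)\le\delta$, where $H_2$ is the binary entropy function. Take an instance from Lemma 2.2 with
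$$K=\beta+1,\qquad h=3\beta\mu^\beta,\qquad\theta=8^{-K}.$$
In this subsection, "unsatisfiable" refers to these parameters.

**Atoms.** An *atom* is a pair $(u,F)$ with $u\in U$ and $F:[R]\to\{0,\dots,\mu-1\}$. Let $\mathcal A$ be the set of all atoms. A set $Y\subseteq\mathcal A$ is *consistent* if the vertices occurring in it have a labelling $\lambda$ such that

- $F(\lambda(u))\ne0$ for all $(u,F)\in Y$, and
- $\pi_{uw}(\lambda(u))=\pi_{u'w}(\lambda(u'))$ whenever $u,u'$ occur in $Y$ and $w$ is a common neighbour.

Subsets of consistent sets are consistent. A satisfiable instance has a consistent set of density $1-1/\mu$. Put $T=4K\mu^R$, which is a constant. The following lemma adapts a decoding argument used for hypergraph vertex cover and promise satisfiability [7, 4].

**Lemma 4.1.** *If the instance is unsatisfiable, then every $Y\subseteq\mathcal A$ of density at least $1/4$ has a subset of at most $T/4$ atoms that is not a union of $\beta$ consistent sets.*

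*Proof.* Suppose not. Let $Y_u=\{F\mid(u,F)\in Y\}$, and call $u$ *good* if $Y_u$ has density at least $1/8$. At least $1/8$ of the vertices in $U$ are good.

A *cover* of a good $u$ is a set of at most $\beta$ labels on which no $F\in Y_u$ vanishes identically. Covers are non-empty. If $u$ has $j$ pairwise disjoint covers, then $1/8\le(1-\mu^{-\beta})^j$, so $j<3\mu^\beta$. Let $L_u$ be the union of a maximal family of disjoint covers. Then $|L_u|\le h$, and $L_u$ meets every cover of $u$. Give the other vertices empty lists.

By biregularity and Jensen's inequality, at least a $\theta$-fraction of the stars $(w,u_1,\dots,u_K)$ have all $u_i$ good. Consider such a star. There are at most $T/4$ atoms of $Y$ at its vertices, so they form a union of $\beta$ consistent sets. Let $\lambda_1,\dots,\lambda_\beta$ be the corresponding labellings.

For each $i$, those labels $\lambda_j(u_i)$ that are defined form a cover of $u_i$. Hence $\lambda_{j(i)}(u_i)\in L_{u_i}$ for some $j(i)$. As $K>\beta$, two positions have the same $j(i)$, and the star is weakly satisfied. This contradicts unsatisfiability. ∎

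**Probes.** Starting from an integer $m_1$, define
$$b_t=4\beta m_t\quad(1\le t\le T),\qquad m_t=4(b_1+\dots+b_{t-1})\quad(2\le t\le T),$$
and let $\kappa=Tb_1\cdots b_T+\beta+4$. Since $\kappa$ is polynomial in $m_1$, we can choose $m_1=O(\log N)$ so that Theorem 2.3 applies to every $m_t$ and
$$2^{m_1/4}\ge N\kappa,\qquad 2^{\delta m_1/2}\ge8|\mathcal A|.$$
Let $\mathrm{Ext}_t$ be the extractor for $m_t$, with second argument in $[D_t]$. Read its values as integers, and identify $\mathcal A$ with the integers modulo $|\mathcal A|$.

A *probe of level $t$* is a triple $(\xi,z,J)$, where $\xi\in\{0,1\}^{m_t}$, $z\in\mathcal A$, and $J\subseteq[D_t]$ has density at least $1-1/\mu$. Its *atoms* are $\mathrm{Ext}_t(\xi,i)+z$ for $i\in J$. There are at most $2^{\delta m_t}$ choices for each of $z$ and $J$, and hence at most $2^{2m_t}$ probes of level $t$.

**Lemma 4.2.** *For each level $t$:*

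*(a) if $Y\subseteq\mathcal A$ has density $1-1/\mu$, then at least $2^{m_t}$ probes have all their atoms in $Y$;*

*(b) the atoms of any set of at least $2^{3\delta m_t}$ probes form a set of density at least $1/2$.*

*Proof.* (a) For each $\xi$, averaging over $z$ gives a suitable pair $(z,J)$.

(b) At least $2^{\delta m_t}$ of the probes share $z$ and $J$. Choose $\xi$ uniformly among them, and choose $i$ uniformly in $[D_t]$. The atom $\mathrm{Ext}_t(\xi,i)+z$ is within distance $1/8+1/8$ of uniform, where the second term accounts for reduction modulo $|\mathcal A|$. It belongs to the set in question with probability at least $1-1/\mu\ge3/4$. ∎

**The machine.** Identify the probes of level $t$ with distinct elements of the field of order $2^{2m_t}$. Put
$$\nu_t(e)=(1,e,\dots,e^{2\beta-1})\in V_t:=\mathbb F_2^{b_t}.$$
By the Vandermonde determinant, the vectors of at most $2\beta$ distinct probes are linearly independent.

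Let $V=V_1\times\dots\times V_T$. A *step* is an element of $V$ whose $t$-th component is $0$ or $\nu_t(e_t)$ for each $t$, and for which the atoms of all the probes $e_t$ involved form a consistent set. Let $\|x\|$ be the least number of steps with sum $x$ if this number exists and is below $\beta$, and let $\|x\|=\beta$ otherwise. Adding a step changes $\|x\|$ by at most 1.

Put $\Omega_t=\prod_{j\le t}2^{b_j-m_j}$, $P_t=\Omega_T/\Omega_t$ and $\Lambda=P_1+\dots+P_T$. The machine $M$ has alphabet $V$ and works in $T$ rounds. Round $t$ consists of $P_t$ letters. The machine stores the $t$-th component $x_t$ of the first letter and only counts the others. After the last round, it holds $x=(x_1,\dots,x_T)$. On the next letter $y$, it outputs $\|x+y\|$. All words of length $\Lambda+2$ have output $\beta$, and words of lengths other than $\Lambda+1$ and $\Lambda+2$ have output 0.

The set $V$ has polynomial size. A candidate step involves $O(\log N)$ atoms, so its consistency can be tested in time $R^{O(\log N)}$. Hence $M$ can be constructed in polynomial time. Let $k=\kappa\Omega_T$.

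**Lemma 4.3.** *If the instance is satisfiable, then $\mathrm{app}(M)\le k$.*

*Proof.* Fix a consistent set $Y$ of density $1-1/\mu$. Let $H_t$ consist of the vectors of those probes of level $t$ whose atoms lie in $Y$. By Lemma 4.2(a), $|H_t|\ge2^{m_t}$.

A given point of $V_t$ is missed by $b_t2^{b_t-m_t}$ random translates of $H_t$ with probability at most $\exp(-b_t)<1/|V_t|$. So there is a set $X_t$ of at most $b_t2^{b_t-m_t}$ vectors with $X_t+H_t=V_t$.

Let $M'$ work like $M$, but store instead of $x_t$ some $x'_t\in X_t$ with $x_t+x'_t\in H_t$. Then $x+x'$ is a single step, so the outputs differ by at most 1. Each round needs at most $P_t\Omega_tb_1\cdots b_T=\Omega_Tb_1\cdots b_T$ states, and $\beta+4$ further states suffice. ∎

**Lemma 4.4.** *If the instance is unsatisfiable, then $\mathrm{sep}(M)>Nk$.*

*Proof.* Suppose that a separator has at most $Nk\le2^{m_1/4}\Omega_T$ states. Words of lengths $i<j\le\Lambda+2$ reach different states, as appending $\Lambda+2-i$ letters shows. So, at one of the $P_t$ positions of round $t$, at most $2^{m_1/4}\Omega_t$ states are reachable.

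Set all ignored letters and components to 0. We choose sets $S_t\subseteq V_t$ inductively, so that all inputs from $S_1\times\dots\times S_t$ reach the same state at the end of round $t$. The pigeonhole principle, applied at the position just found, gives such a set with
$$|S_t|\ge\frac{2^{b_t}}{2^{m_1/4}\Omega_t}=\frac{2^{m_t-m_1/4}}{\Omega_{t-1}}\ge2^{m_t/2}.$$
Fix $x^\circ\in S=S_1\times\dots\times S_T$. Appending the letter $x^\circ$ shows that
$$\|x+x^\circ\|<\beta\quad\text{for all }x\in S.\tag{9}$$

In particular, for $v\in S_t$, the vector $v+x^\circ_t$ is the sum of the vectors of a set of fewer than $\beta$ probes. This set is unique by linear independence, and we denote it by $\mathrm{supp}_t(v)$. Let $\Pi_t$ be the union of these sets over $v\in S_t$. Then $|S_t|\le(|\Pi_t|+1)^\beta$, so
$$|\Pi_t|\ge2^{4\delta m_t}-1\ge2^{3\delta m_t}.$$
By Lemma 4.2(b), the set $Y_t$ of atoms of the probes in $\Pi_t$ has density at least $1/2$.

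The atoms that lie in at least $T/4$ of the sets $Y_t$ therefore have density at least $1/4$. By Lemma 4.1, they include a set $Y_0$ of at most $T/4$ atoms that is not a union of $\beta$ consistent sets. Greedily assign distinct levels to the atoms of $Y_0$, so that the atom assigned to level $t$ lies in $Y_t$. For each assigned level, choose $x_t\in S_t$ such that some probe in $\mathrm{supp}_t(x_t)$ has that atom. At the other levels, let $x_t=x_t^\circ$.

By (9), $x+x^\circ$ is a sum of fewer than $\beta$ steps. By uniqueness, each probe in each $\mathrm{supp}_t(x_t)$ occurs in one of these steps. Thus $Y_0$ is covered by fewer than $\beta$ consistent sets, a contradiction. ∎

### 4.2. A constant gap in size and a polynomial gap in error

The second construction uses the reflections $t\mapsto-t$ and $t\mapsto1-t$ of a long cycle. Each has order two, but together they generate all rotations. A machine can save states by working modulo either of them, but it loses all accuracy if it works modulo both.

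Fix an integer $\alpha\ge1$ and put $\alpha'=6\alpha$. Take an instance from Lemma 2.2 with
$$K=\alpha'(\alpha'+2),\qquad h=1,\qquad\theta=1/2.$$
In this subsection, "unsatisfiable" refers to these parameters. Let $L$ be the least power of two with $L\ge2N$, and put $\beta=L/2\ge N$.

**Groups.** Let $X$ be a finite ordered set in which some pairs of distinct elements *clash*. For $v<v'$, let $\kappa_{vv'}$ be 1 if the pair clashes, and 0 otherwise.

The group $\Gamma(X)$ consists of the pairs $(a,t)$, where $a\in\mathbb F_2^X$ and $t$ has a *counter* $t_{vv'}\in\mathbb Z_L$ for each $v<v'$, subject to
$$t_{vv'}\equiv\kappa_{vv'}a_{v'}\pmod2.$$
Multiplication is given by
$$(a,t)(a',t')=(a+a',t''),\qquad t''_{vv'}=(-1)^{a'_v+a'_{v'}}\,t_{vv'}+t'_{vv'}.$$
This is a subgroup of a semidirect product. Its order is $2^{|X|}(L/2)^{\binom{|X|}{2}}$, whichever pairs clash.

Let $\hat a$ be the element $(a,t)$ with $t_{vv'}=\kappa_{vv'}a_{v'}\in\{0,1\}$. For a clash-free set $Q\subseteq X$, the elements $\hat a$ with $a$ supported in $Q$ form a subgroup $H(Q)$ of order $2^{|Q|}$. Indeed, a counter of such an element can be nonzero only if $v'\in Q$ and $v\notin Q$, and $(-1)^{j}i+j$ is the exclusive or of $i,j\in\{0,1\}$.

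A *context* is a vertex $u\in U$ or a $K$-star $e=(w,u_1,\dots,u_K)$. Each context has a group:

- $\Gamma_u=\Gamma([R])$, where all pairs clash;
- $\Gamma_e=\Gamma([K]\times[R])$ with the lexicographic order, where distinct $(i,l)$ and $(j,l')$ clash iff $i=j$ or $\pi_{u_iw}(l)\ne\pi_{u_jw}(l')$.

Restriction to $\{i\}\times[R]$ is a homomorphism $\rho_i:\Gamma_e\to\Gamma_{u_i}$. Define $\iota_i:\Gamma_{u_i}\to\Gamma_e$ by extending $a$ with zeros and giving each new counter the value $\kappa_{vv'}a_{v'}\in\{0,1\}$. A new pair has at most one member in $\{i\}\times[R]$, so the calculation above shows that $\iota_i$ is a homomorphism. Clearly, $\rho_i\iota_i$ is the identity.

**The machine.** The machine $M$ has a state $(c,x)$ with output 0 for each context $c$ and each $x\in\Gamma_c$. It also has *terminal* states $0,\dots,\beta$, which output their names. It starts in terminal state 0 and has the following letters.

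- For each $c$, a *reset* letter sends every state to $(c,1)$.
- For each $c$ and $y\in\Gamma_c$, a *group* letter sends $(c,x)$ to $(c,xy)$.
- For each $e$ and $i$, an *entry* letter sends $(u_i,x)$ to $(e,\iota_i(x))$, and an *exit* letter sends $(e,x)$ to $(u_i,\rho_i(x))$.
- For each $c$, a *context test* sends $(c,x)$ to terminal state $\beta$.
- For each $c$, each pair $v<v'$ and each $j\in\mathbb Z_L$, a *counter test* sends $(c,(a,t))$ to the terminal state given by the cyclic distance between $t_{vv'}$ and $j$.

All unspecified transitions lead to terminal state 0. As $K$ and $R$ are constants, $M$ can be constructed in polynomial time. Let $n_*$ be the number of stars, and put $\omega=|\Gamma_e|/2^K$ and $k=3n_*\omega$.

**Lemma 4.5.** *If the instance is satisfiable, then $\mathrm{app}(M)\le k$.*

*Proof.* Let $\lambda$ satisfy all edges. Put $H_u=H(\{\lambda(u)\})$ and $H_e=H(\{(i,\lambda(u_i))\mid i\in[K]\})$, noting that the latter set is clash-free. Then $\iota_i(H_{u_i})\subseteq H_e$ and $\rho_i(H_e)\subseteq H_{u_i}$.

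A machine can therefore keep track of the coset $H_cx$ instead of $x$. It answers counter tests using a fixed member of the coset. Corresponding counters of $x$ and $\hat ax$ differ by at most 1, so the error is at most 1. Since $|U|\le n_*$, $|\Gamma_u|\le\omega$ and $\beta+1\le\omega$, this machine has at most $k$ states. ∎

**Lemma 4.6.** *If the instance is unsatisfiable, then $\mathrm{sep}(M)>\alpha k$.*

*Proof.* Suppose that a separator has at most $\alpha k$ states. Say that its state $z$ *belongs to* $c$ if some word leads the separator to $z$ and $M$ to a state $(c,x)$. Let $S(z)$ be the set of all such $x$. By the context tests, each state belongs to at most one context. By the reset letters, each context has a state. A group, entry or exit letter for the context of $z$ maps $S(z)$ into the set of the successor state.

For $S\subseteq\Gamma_c$, let $\mathrm{Stab}(S)=\{y\mid Sy=S\}$. Let $Q(S)$ be the union of the supports of $a$ over all $(a,t)\in\mathrm{Stab}(S)$. Conjugation does not change $a$, so $Q(Sy)=Q(S)$.

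*Step 1: for $S=S(z)$, the set $Q(S)$ is clash-free and $|\mathrm{Stab}(S)|\le2^{|Q(S)|}$.*

Let $(a,t)\in\mathrm{Stab}(S)$ with $a_v=a_{v'}$. Right multiplication by this element adds $t_{vv'}$ to the counter of the pair. If $t_{vv'}\ne0$, some multiple of it equals $L/2$, since $L$ is a power of two. Then $S$ has two members whose counters differ by $L/2$. A counter test gives them outputs 0 and $\beta$, which is impossible. Hence $t_{vv'}=0$.

It follows that $(a,t)\mapsto a$ has trivial kernel on $\mathrm{Stab}(S)$, which gives the bound. If $v<v'$ lie in $Q(S)$, then one of two witnesses, or their product, has $a_v=a_{v'}=1$. For this element, $t_{vv'}=0$ forces $\kappa_{vv'}=0$.

*Step 2: decoding labels.*

For each $u\in U$, choose a state belonging to $u$ whose set $S_u$ is largest. Put $L_u=Q(S_u)$. By Step 1, $|L_u|\le1$.

Fix a star $e$ and a position $i$. Apply the entry letter to the state chosen for $u_i$. Among the states then reachable by group letters, take one whose set $S^i$ is largest. By maximality, every right translate of $S^i$ is the set of a state belonging to $e$.

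We have $S^i\supseteq\iota_i(S_{u_i})y$ for some $y$, and so $\rho_i(S^i)\supseteq S_{u_i}\rho_i(y)$. The exit letter shows that $\rho_i(S^i)$ is contained in the set of a state belonging to $u_i$. By the choice of $S_{u_i}$, we get $\rho_i(S^i)=S_{u_i}\rho_i(y)$. Thus $\rho_i$ maps $\mathrm{Stab}(S^i)$ into $\mathrm{Stab}(S_{u_i}\rho_i(y))$, and
$$(i,l)\in Q(S^i)\quad\text{implies}\quad l\in L_{u_i}.\tag{10}$$

*Step 3: counting.*

At least half of the stars have at most $2\alpha k/n_*=\alpha'\omega$ states each. Let $e$ be one of them. By Step 1, $Q(S^i)$ has at most one element at each position, and the family of right translates of $S^i$ has at least $2^{K-|Q(S^i)|}\omega\ge\omega$ members.

Two such families are equal or disjoint, so there are at most $\alpha'$ of them. Hence some $\alpha'+2$ positions share a family, and with it a set $Q$. Since $2^{K-|Q|}\le\alpha'$, the set $Q$ misses at most $\alpha'$ positions. So two of the $\alpha'+2$ positions, say $i\ne j$, have elements $(i,l),(j,l')\in Q$. These do not clash. By (10), the star is weakly satisfied.

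Thus half of the stars are weakly satisfied, a contradiction. ∎

### 4.3. Reducing the alphabet

To obtain a fixed signature, we encode letters in binary. Padding keeps the ratio between $\mathrm{sep}$ and $\mathrm{app}$ up to a constant factor.

**Lemma 4.7.** *Let $M$ be a $\beta$-machine over an alphabet $\Sigma$ with $|\Sigma|\ge2$. Put $b=\lceil\log_2|\Sigma|\rceil$ and $P=2^{b+1}$. One can construct in polynomial time a $\beta$-machine $\widehat M$ over $\{0,1\}$, with at most $2P$ times as many states, such that*
$$\mathrm{app}(\widehat M)\le2P\,\mathrm{app}(M),\qquad\mathrm{sep}(\widehat M)\ge\tfrac P2\,(\mathrm{sep}(M)-1).$$

*Proof.* The machine $\widehat M$ simulates $M$ on blocks of $P$ bits. The first $b$ bits name a letter through a fixed surjection, and the other bits are ignored. The *phase* of a word is its length modulo $P$. The output is that of $M$ in phase 0, is $\beta$ in phase 1, and is 0 otherwise. This multiplies the number of states by at most $2^b+P\le2P$. Applying the same construction to an approximation of $M$ gives the first inequality.

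In a separator for $\widehat M$, words of different phases $i,j$ reach different states. Indeed, by symmetry we may assume that $j-i\not\equiv-1\pmod P$. A suffix taking the first word to phase 1 then takes the second to a phase other than 0 and 1.

Let $Q_i$ be the set of states reached by words of phase $i$ whose ignored bits are 0. The set $Q_0$ carries a separator for $M$. Reading 0 maps $Q_i$ onto $Q_{i+1}$ for $b\le i<P-1$. It maps $Q_{P-1}$ onto $Q_0$, with the possible exception of the initial state. So each of the $P-b\ge P/2$ disjoint sets $Q_b,\dots,Q_{P-1}$ has at least $\mathrm{sep}(M)-1$ states. ∎

## 5. Minimizing at non-idempotent thresholds

Let $(p,q)$ be a component with generator $g$ and $G=g(p)$. Let $\gamma,\gamma'\in(p,q)$, and put $\varepsilon=g(\gamma')<G$.

Consider a $\beta$-machine $M$ over $\{0,1\}$, an integer $B\ge1$, and degrees $1=d_0\ge d_1\ge\dots\ge d_\beta$. Put
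$$\sigma=g(d_\beta),\qquad\eta=\max_i\big(g(d_{i+1})-g(d_i)\big),$$
and assume that $\sigma>0$ and $\varepsilon+\sigma<G$.

The interpretation $\mathcal I_M$ has role names $r_0,r_1,s$, one individual name $a$, and no concept names. Its domain consists of $B$ copies of the states of $M$ and one further individual $o_{B+1}$. Let $o_j$ be the initial state of copy $j$, and let $a$ denote $o_1$. In each copy, $r_0$ and $r_1$ are the transitions of $M$, with degree 1. Each state of copy $j$ with output $i$ has an $s$-edge of degree $d_i$ to $o_{j+1}$. All other degrees are 0.

A reduction of $\mathcal I_M$ may branch and may use arbitrary degrees. The next lemma shows that it still contains a separator for $M$. Call two states of $M$ *opposed* if some word takes one of them to output 0 and the other to output $\beta$.

**Lemma 5.1.**

*(a) If $B\eta\le g(\gamma)$, then $\mathrm{opt}_\gamma(\mathcal I_M)\le B\,\mathrm{app}(M)+1$.*

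*(b) If $B\sigma>4\varepsilon$, then $\mathrm{opt}_{\gamma'}(\mathcal I_M)\ge\mathrm{sep}(M)$.*

*(c) If $B\sigma>2\varepsilon$, then the reachable states of $M$ can be coloured with $\mathrm{opt}_{\gamma'}(\mathcal I_M)$ colours so that opposed states get different colours.*

*Proof.* (a) Let $M'$ attain $\mathrm{app}(M)$. Choose $z_j\in(p,q]$ with $g(z_j)=(B+1-j)\eta$. Define a fuzzy relation $Z$ between $\mathcal I_M$ and $\mathcal I_{M'}$ as follows. It equals $z_j$ on pairs of states of the $j$-th copies that are reached by a common word, $z_{B+1}$ on the pair of final individuals, and 0 elsewhere.

Conditions (4) and (5) are clear for $r_0$ and $r_1$. For $s$, they require $z_j\otimes d_i\le d_{i'}\otimes z_{j+1}$ when $|i-i'|\le1$. Both sides lie in $[p,q]$, so this follows from (2). Finally, $z_1\ge\gamma$.

For (b) and (c), let $\mathcal I'$ be a smallest $\gamma'$-reduction, and put $\zeta(x,x')=g(Z_{\mathcal I_M,\mathcal I'}(x,x'))$. The *cost* of an edge is $g$ of its degree. Let $x\to y$ be the unique edge of a given role leaving $x$ in $\mathcal I_M$, and let $w$ be its cost. By (2), conditions (4) and (5) give the following rules for edges of that role.

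- **Forth.** If $\zeta(x,x')+w<G$, then some edge $x'\to y'$, of cost $w'$, satisfies $w'+\zeta(y,y')\le\zeta(x,x')+w$.
- **Back.** If an edge $x'\to y'$ has cost $w'$ and $\zeta(x,x')+w'<G$, then $w+\zeta(y,y')\le\zeta(x,x')+w'$.

Let $\varphi_j=\min_{x'}\zeta(o_j,x')$. Then $\varphi_1\le\varepsilon$ and $\varphi_{B+1}\ge0$. Put $\tau=\sigma/4$ in case (b) and $\tau=\sigma/2$ in case (c). Since $B\tau>\varepsilon$, there is a first index $j$ with $\varphi_{j+1}>\varphi_j-\tau$. Writing $\varphi=\varphi_j$ and $o=o_{j+1}$, we have
$$\varphi\le\varepsilon\qquad\text{and}\qquad\zeta(o,y')>\varphi-\tau\ \text{ for all }y'.\tag{11}$$
From now on, we identify the states of $M$ with those of copy $j$. In each use of the two rules below, the relevant sum is at most $\varepsilon+\sigma<G$.

(b) Let $\psi(x')$ be the minimum of $\zeta(x,x')$ over the states $x$ of $M$. We first show that
$$\psi(x')>\varphi-\tau\quad\text{for all }x'.\tag{12}$$
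Suppose that $\zeta(x,x')\le\varphi-\tau$. Apply Forth to the $s$-edge of $x$, of cost $w\le\sigma$, obtaining $y'$ and $w'$. If $w'\ge w$, then $\zeta(o,y')\le\zeta(x,x')$. If $w'<w$, Back gives the same inequality. Both cases contradict (11).

We define a deterministic automaton $\mathcal D$ on the individuals $x'$ with $\psi(x')\le\varphi$. Its initial state is an $x'$ with $\zeta(o_j,x')=\varphi$. For a state $x'$ and a bit $b$, choose $x$ attaining $\psi(x')$ and apply Forth to the $r_b$-edge of $x$. This gives an edge $x'\to y'$ whose cost $w'$ satisfies
$$w'+\psi(y')\le\psi(x').\tag{13}$$
Let this edge be the $b$-transition of $x'$.

We claim that, if a word leads $M$ to $x$ and $\mathcal D$ to $x'$, then
$$\zeta(x,x')+\psi(x')\le2\varphi.\tag{14}$$
This holds for the empty word. Suppose that it holds for $x,x'$, and that the next bit leads to $y,y'$. By (13) and (12),
$$\zeta(x,x')+w'\le2\varphi-\psi(y')<\varphi+\tau.$$
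Back now gives $\zeta(y,y')\le2\varphi-\psi(y')$, which proves the claim. By (12) and (14), $\zeta(x,x')<\varphi+\tau$ for all such pairs.

Suppose that two words lead $\mathcal D$ to the same $x'$, and lead $M$ to states $x$ and $\tilde x$ with outputs 0 and $\beta$. Forth, applied to the $s$-edge of $x$, gives $w'+\zeta(o,y')<\varphi+\tau$. By (11), $w'<2\tau$. Back, applied at $(\tilde x,x')$, then gives $\sigma+\zeta(o,y')<\varphi+3\tau$. Since $\sigma=4\tau$, this contradicts (11). Hence $\mathcal D$ is a separator.

(c) By Forth, each reachable state $x$ has some $x'$ with $\zeta(x,x')\le\varphi$. Use $x'$ as its colour. Suppose that $x$ and $\tilde x$ both have colour $x'$, and that a word takes them to outputs 0 and $\beta$, respectively.

Follow this word and then the $s$-edge from $x$, using Forth. We obtain a path from $x'$ to some $y'$ whose total cost $w'$ satisfies $w'+\zeta(o,y')\le\varphi$. By (11), $w'<\tau$. Applying Back along the same path, starting at $(\tilde x,x')$, gives $\sigma+\zeta(o,y')<\varphi+\tau$. Since $\sigma=2\tau$, this contradicts (11). ∎

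We can now prove the main theorem, which forms the dichotomy together with Theorem 3.3. In the next three theorems, the inputs have rational degrees, three role names, one individual name and no concept names. As before, $n$ is the size of the domain.

**Theorem 5.2.** *Let $\otimes$ be a continuous t-norm, and let $0<\gamma'\le\gamma\le1$ be such that $[\gamma',\gamma]$ contains no idempotent. Then there is $c>0$ such that, given $\mathcal I$ and $k$, it is NP-hard to distinguish*
$$\mathrm{opt}_\gamma(\mathcal I)\le k\qquad\text{from}\qquad\mathrm{opt}_{\gamma'}(\mathcal I)>n^ck.$$
*Hence, unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a $\gamma'$-reduction with at most $n^c\,\mathrm{opt}_\gamma(\mathcal I)$ individuals.*

*Proof.* Both thresholds lie in one component $(p,q)$. Choose a rational $d\in(p,q)$ with $\sigma=g(d)<G-\varepsilon$, and an integer $B>4\varepsilon/\sigma$. Put $d_i=1-i(1-d)/\beta$. As $g$ is uniformly continuous on $[d,1]$ and $g(\gamma)>0$, we have $B\eta\le g(\gamma)$ for a sufficiently large constant $\beta$.

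Let $M$ and $k_0$ be the machine and the bound from Section 4.1 for this $\beta$. Take $\widehat M$ and $P$ from Lemma 4.7, and put $\mathcal I=\mathcal I_{\widehat M}$ and $k=3BPk_0$.

If the label cover instance is satisfiable, Lemmas 4.3, 4.7 and 5.1(a) give $\mathrm{opt}_\gamma(\mathcal I)\le2BPk_0+1\le k$. If it is unsatisfiable, Lemmas 4.4, 4.7 and 5.1(b) give
$$\mathrm{opt}_{\gamma'}(\mathcal I)\ge\frac P4\,\mathrm{sep}(M)>\frac N{12B}\,k.$$
The construction takes polynomial time, so $n\le N^C$ for a constant $C$. For large $N$, we have $N/(12B)\ge\sqrt N\ge n^c$ with $c=1/(2C)$. ∎

The second construction shows that a constant loss in size forces a polynomial loss in accuracy.

**Theorem 5.3.** *Let $\otimes$ be the product or Łukasiewicz t-norm. For all $\alpha\ge1$ and $\gamma'\in(0,1)$, there is $c>0$ such that, given $\mathcal I$ and $k$, it is NP-hard to distinguish*
$$\mathrm{opt}_{1-n^{-c}}(\mathcal I)\le k\qquad\text{from}\qquad\mathrm{opt}_{\gamma'}(\mathcal I)>\alpha k.$$

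*Proof.* Choose $d$ and $B$ as in the previous proof. They depend only on $\gamma'$ and the t-norm. Take $M$, $k_0$ and $\beta\ge N$ from Section 4.2, with $\lceil12B\alpha\rceil$ in place of $\alpha$. Define $d_i$, $\mathcal I$, $k$ and $c$ as before. In the unsatisfiable case, Lemmas 4.6, 4.7 and 5.1(b) give $\mathrm{opt}_{\gamma'}(\mathcal I)>\alpha k$.

Both generators have Lipschitz constant at most $1/d$ on $[d,1]$. Hence, for large $N$,
$$B\eta\le\frac B{dN}\le N^{-1/2}\le n^{-c}\le g(1-n^{-c}).$$
The satisfiable case now follows from Lemmas 4.5, 4.7 and 5.1(a). ∎

For close thresholds, a reduction from graph colouring in the style of [17, 6] is enough. It shows that the ratio obtained by returning the input unchanged is nearly the best possible.

**Theorem 5.4.** *Under the assumptions of Theorem 5.2, suppose also that $\gamma'>\gamma\otimes\gamma$, and let $\delta\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a $\gamma'$-reduction with at most $n^{1-\delta}\,\mathrm{opt}_\gamma(\mathcal I)$ individuals.*

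*Proof.* We have $\varepsilon<2g(\gamma)$. Choose $B$ and $\eta_0$ with $\varepsilon/2<B\eta_0<g(\gamma)$ and $\varepsilon+4\eta_0<G$. Let $\beta=4$. Choose rational $d_1,\dots,d_4$ with $g(d_i)$ so close to $i\eta_0$ that Lemma 5.1(a) and (c) both apply.

Take a graph with $N$ vertices and chromatic number $\chi$, and fix an integer $T>8/\delta$. A machine $M$ reads vertices $x_1,\dots,x_T$ and then a triple $(t,u,v)$, where $t\in[T]$ and $uv$ is an edge. It outputs 0 if $x_t=u$, 4 if $x_t=v$, and 2 otherwise. All other words have output 0.

An approximation only needs to remember the colours of the $x_t$ in an optimal colouring. It outputs 1 if $x_t$ has the colour of $u$, and 3 otherwise. In Lemma 4.7, we have $P=O(N^2)$. So $\mathcal I=\mathcal I_{\widehat M}$ satisfies $n=O(N^{T+2})$ and $\mathrm{opt}_\gamma(\mathcal I)=O(N^2\chi^T)$.

States storing two tuples that are adjacent in some coordinate are opposed, also in $\widehat M$. So the tuples of one colour in Lemma 5.1(c) lie in a product of independent sets. By [12] and linear programming duality, the vertices have nonnegative weights of total at least $\chi/(1+\ln N)$ such that each independent set has weight at most 1. Taking products of these weights gives $\mathrm{opt}_{\gamma'}(\mathcal I)\ge(\chi/(1+\ln N))^T$.

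The $T$-th root of the size of the algorithm's output would therefore approximate $\chi$ within a factor $O(N^{1-\delta+4/T}\log N)$. This is at most $N^{1-\delta/2}$ for large $N$, and such an approximation is NP-hard [20]. ∎

**Remark 5.5.** These theorems remain true when $E$ is supplied with the input, as it is in Theorem 3.3. In $\mathcal I_M$, the individual $o_{B+1}$ has similarity 0 to all others. For two states in copies $i$ and $j$, put $z=E(o_{i+1},o_{j+1})$. Their similarity is the minimum of $d\Rightarrow(d'\otimes z)$ and $d'\Rightarrow(d\otimes z)$ over all pairs $d,d'$ of $s$-degrees reached from them by a common binary word. Since $B$ is constant, all values of $E$ are given by terms of bounded size in the $d_i$. They come from a fixed finite table in Theorems 5.2 and 5.4, and are rationals of polynomial length in Theorem 5.3. In either case, $E$ can be computed in polynomial time.

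## 6. Related work

The closest works are those of Nguyen. The algorithm of [15] handles every threshold under the Gödel semantics. The algorithm of [16] handles the threshold 1 for a class of linear residuated lattices that includes the product and Łukasiewicz structures. Both are faster than Algorithm 1, and both allow inverse roles and nominals. Theorem 3.3 is included to locate the boundary of the dichotomy, and it is not new for these three t-norms. The logical characterization of fuzzy bisimulations that we use is from [14].

Approximate minimization of fuzzy automata was studied by Bělohlávek and Krupka [3]. NP-hardness at a prescribed tolerance is known for Markov chains under bisimilarity distances [2], for their approximate quotients [10], and for rigid approximation of limit-average automata [13]. Theorems 5.2 and 5.3 differ from such results in allowing the size and the tolerance to be relaxed at the same time. We are not aware of earlier bounds of this kind for fuzzy interpretations, or for Moore machines under the uniform norm.

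Minimizing incompletely specified machines is NP-complete [17], and the smallest automaton consistent with a sample is hard to approximate [18, 6]. In those problems, the behaviour on some words is left unspecified. In Section 4, every word has an output within 1 of that of the hidden small machine, so the input reveals much more about it.

Several ingredients of Section 4 come from hardness of approximation. Weak satisfaction of stars follows Feige's multi-prover systems [8]. Lemma 4.1 uses the biased long code, as in [7], and a hitting-set argument of the kind used in [4]. Amplification through maps of linear degree follows Zuckerman [20]. The new elements are the two ways of forcing errors to accumulate and the extraction of a deterministic separator from an arbitrary fuzzy reduction.

## 7. Discussion and conclusions

For the logic considered here and fixed positive thresholds, approximate minimization is governed by idempotence. If an idempotent lies between the two thresholds and the greatest fuzzy auto-bisimulation is given, selecting representatives loses nothing in size. If none does, a polynomial loss is unavoidable unless $\mathrm P=\mathrm{NP}$. Under this assumption, the Gödel t-norm is the only continuous t-norm for which the polynomial-time minimization of [15] is possible at every threshold. For the product and Łukasiewicz t-norms and $\gamma<1$, no fixed positive fallback threshold removes the hardness.

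The exponents $c$ in Theorems 5.2 and 5.3 are small and depend on the fixed parameters. We do not know whether the exponent in Theorem 5.2 can be made independent of the thresholds, or whether polynomial gaps in size and in error can be obtained simultaneously. Our results do not exclude an algorithm that, with a sufficiently relaxed threshold, returns a reduction of size polynomial in $\mathrm{opt}_\gamma(\mathcal I)$. They also do not cover inverse roles, which would let concepts inspect the information that the small machines of Section 4 forget.
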